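\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}

\title{A short proof of the convergence theorem for the\\
       sliding window semi-conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-conjugate gradient method (SCG) and its sliding window implementation
(SWI) are solvers for $Ax=b$ with $A$ unsymmetric positive definite. Huang, Dai,
Orban and Saunders proved that SWI converges if $\sigma<\mu$, where $\sigma$ is
the spectral radius of the skew-symmetric part of $A^{-1}$ and $\mu$ is the
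smallest eigenvalue of its symmetric part. We derive their theorem, with the same
rate, from two orthogonality relations and the Cauchy--Schwarz inequality. No
matrix decomposition is needed. The only lemma we use also yields their
equivalence of SCG and the full orthogonalization method. Applied to two steps at
once, the argument proves convergence under the weaker condition
$\sigma<\sqrt3\,\mu$. A $3\times3$ example shows that $\sqrt3$ is the best
constant that works for all window widths. All results assume exact arithmetic.
\end{abstract}

\noindent\textbf{AMS classification.} 15A06, 65F10

\section{Introduction}

This note concerns the iterative solution of
\begin{equation}\label{eq:system}
  Ax=b,
\end{equation}
where the real $n\times n$ matrix $A$ need not be symmetric but is positive
definite, meaning that $x^TAx>0$ whenever $x\ne0$.

For symmetric $A$, the conjugate gradient method \cite{HS} minimizes the energy
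of the error over a Krylov subspace. Its unsymmetric descendants keep different
parts of this structure. Orthomin minimizes a residual norm at each step, and
therefore converges on \eqref{eq:system} even when old directions are discarded
\cite{EES}. The full orthogonalization method (FOM) \cite{Saad81,Saad} keeps the
Galerkin condition instead, and this no longer makes the energy minimal.

The semi-conjugate direction methods of Yuan, Golub, Plemmons and Cec\'ilio
\cite{YGPC} are also of Galerkin type, and Dai and Yuan \cite{DY} gave a
limited-memory version. Huang, Dai, Orban and Saunders \cite{HDOS} studied the
case where the first direction is the initial residual. They call the full and
truncated methods SCG and SWI, and credit Burdakov with constructing both
independently. They showed that SCG is equivalent to FOM
\cite[Theorem~2.2]{HDOS}. Their main convergence theorem
\cite[Theorem~3.1]{HDOS} states that SWI converges, whatever the window width, if
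the smallest eigenvalue $\mu$ of the symmetric part of $A^{-1}$ exceeds the
spectral radius $\sigma$ of its skew-symmetric part.

The proof in \cite{HDOS} is the only earlier one we know. It changes basis at
each step by a singular value decomposition of the stored directions, expresses
the decrease in energy through a Schur complement, and bounds the symmetric and
skew-symmetric parts of the inverse of that complement by block inversion and the
Courant--Fischer theorem. It is preceded by inductions for triangularity and
orthogonality, and by another singular value argument that excludes breakdown.

We compare consecutive residuals directly. Each new residual is orthogonal to the
previous residual and to the step just taken. Given these two facts, the theorem
and its rate follow by expanding one quadratic form and completing a square. The
whole proof, including the absence of breakdown, consists of
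Lemma~\ref{lem:orth} and the proof of Theorem~\ref{thm:main}. The choice of
energy is taken from \cite{HDOS}, and we claim no novelty for the lemma. Its
orthogonality statement is essentially \cite[Lemma~3.3]{HDOS}, and its induction
is the one used for symmetric $A$ by Knyazev and Lashuk \cite[Lemma~3.2]{KL},
following Golub and Ye \cite{GY} and Notay \cite{Notay}. In the symmetric case
one concludes by local minimization of the energy. Our contribution is to replace
that step, for unsymmetric $A$, by the identity \eqref{eq:identity} below.

Section~\ref{sec:scg} defines both methods, proves the lemma, and recovers the
equivalence with FOM. Section~\ref{sec:swi} proves the convergence theorem. Two
complements follow: section~\ref{sec:weaker} weakens the hypothesis to
$\sigma<\sqrt3\,\mu$, and section~\ref{sec:example} shows that this is sharp for
the shortest window. Section~\ref{sec:con} concludes.

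\subsection*{Notation}

The symmetric and skew-symmetric parts of a square matrix $W$ are
$\calH_W=(W+W^T)/2$ and $\calS_W=(W-W^T)/2$. We write $\rho(W)$ for the spectral
radius, $\norm{\cdot}$ for the 2-norm, $e_j$ for the $j$th coordinate vector, and
$\Kc_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. The matrix $B=A^{-1}$ is
positive definite, because $u^TBu=(Bu)^TA(Bu)$. Put
\[
  \mu=\lambda_{\min}(\calH_B)>0,\qquad
  \nu=\lambda_{\max}(\calH_B),\qquad
  \sigma=\rho(\calS_B)=\norm{\calS_B},
\]
where the last equality holds because $\calS_B$ is normal. For all
$u,v\in\mathbb{R}^n$ we then have
\begin{equation}\label{eq:bounds}
  \mu\norm{u}^2\le u^TBu\le\nu\norm{u}^2,
  \qquad
  |u^T\calS_Bv|\le\sigma\norm{u}\norm{v}.
\end{equation}
With $x_\star=Bb$, an iterate $x_k$ has residual $r_k=b-Ax_k$, error
$d_k=x_\star-x_k=Br_k$, and energy
\[
  E_k=d_k^TAd_k=r_k^TBr_k.
\]
Arithmetic is exact throughout.

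\section{The semi-conjugate gradient method}\label{sec:scg}

Algorithm~\ref{alg} describes both methods. It is SCG for $m=\infty$ and SWI for
an integer $m\ge0$. As in \cite{HDOS}, the window holds up to $m+1$ directions.
The matrix $P_0$ is empty, so $p_0=r_0$. If the algorithm stops with $r_k=0$, we
set $x_j=x_\star$ for all $j>k$.

\begin{algorithm}[ht]
\caption{SCG ($m=\infty$) and SWI ($0\le m<\infty$)}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $x_0=0$, $r_0=b$, $k=0$.
\WHILE{$r_k\ne0$}
\STATE Let $P_k$ have the columns $p_j$, $\max\{0,k-m-1\}\le j\le k-1$.
\STATE Solve $(P_k^TAP_k)\lambda_k=P_k^TAr_k$ and put $p_k=r_k-P_k\lambda_k$.
\STATE Put $\alpha_k=p_k^Tr_k/p_k^TAp_k$.
\STATE Put $x_{k+1}=x_k+\alpha_kp_k$ and $r_{k+1}=r_k-\alpha_kAp_k$.
\STATE $k\leftarrow k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

To save products with $A$, the implementation in \cite{HDOS} replaces $Ap_k$ by
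$q_k=Ar_k-Q_k\lambda_k$ and $AP_k$ by the matrix $Q_k$ of the corresponding
vectors $q_j$. Since $Q_k=AP_k$ implies $q_k=Ap_k$, the iterates are the same by
induction.

\subsection{Orthogonality and absence of breakdown}

\begin{lem}\label{lem:orth}
Let $A$ be positive definite and $0\le m\le\infty$. If Algorithm~\ref{alg}
reaches step $k$ with $r_k\ne0$, then that step is well defined, and the columns
of $[\,P_k\ \ p_k\,]$ are linearly independent and orthogonal to $r_{k+1}$.
\end{lem}

\begin{proof}
The columns of $P_k$ are independent and orthogonal to $r_k$. This is vacuous for
$k=0$, and for $k\ge1$ it follows by induction, because they are among the
columns of $[\,P_{k-1}\ \ p_{k-1}\,]$. Hence $P_k^TAP_k$ is positive definite, so
$\lambda_k$ is uniquely defined, and its equation says that $P_k^TAp_k=0$.

Since $r_k$ is nonzero and orthogonal to the range of $P_k$, the vector
$p_k=r_k-P_k\lambda_k$ lies outside that range. This proves independence, and
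also $p_k^TAp_k>0$, so $\alpha_k$ is defined. Finally,
$r_{k+1}=r_k-\alpha_kAp_k$ is orthogonal to the columns of $P_k$ because both of
its terms are, and to $p_k$ by the choice of $\alpha_k$.
\end{proof}

\subsection{Equivalence of SCG and FOM}

This subsection is not needed for the convergence of SWI. FOM starts from
$\hat x_0=0$ and, as long as $\dim\Kc_k=k$, produces the iterate characterized by
\begin{equation}\label{eq:fom}
  \hat x_k\in\Kc_k,\qquad \hat r_k=b-A\hat x_k\perp\Kc_k.
\end{equation}
Its progressive form computes this iterate as
$\hat x_k=\hat x_{k-1}+\zeta_k\hat p_k$, with a scalar $\zeta_k$ and a direction
$\hat p_k$ \cite[section~6.4]{Saad}. We need nothing else about FOM. The proof
below is the standard identification of Krylov methods through their Galerkin
conditions; see \cite{SS}.

\begin{theorem}[{\cite[Theorems~2.1 and~2.2]{HDOS}}]\label{thm:fom}
If $A$ is positive definite, SCG stops at $x_\star$ after $\ell\le n$ steps. For
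$1\le k\le\ell$ we have $\hat x_k=x_k$ and $\hat r_k=r_k$, and $\hat p_k$ is a
nonzero multiple of $p_{k-1}$.
\end{theorem}

\begin{proof}
Suppose that $k\ge1$ steps have been taken. The recurrences give
$r_j,p_j\in\Kc_{j+1}$ for $j<k$. By Lemma~\ref{lem:orth}, the $k$ vectors
$p_0,\dots,p_{k-1}$ are independent and orthogonal to $r_k$. So they form a basis
of $\Kc_k$, we have $k\le n$, and $x_k$ satisfies \eqref{eq:fom}. The difference
$g=x_k-\hat x_k$ then has $g\in\Kc_k$ and $Ag\perp\Kc_k$, whence $g^TAg=0$ and
$g=0$.

Subtracting consecutive iterates gives $\zeta_k\hat p_k=\alpha_{k-1}p_{k-1}$. The
right side is nonzero, because $P_{k-1}^Tr_{k-1}=0$ implies
$p_{k-1}^Tr_{k-1}=\norm{r_{k-1}}^2>0$.
\end{proof}

\section{Convergence of the sliding window implementation}\label{sec:swi}

We now prove the main theorem. The factor in \eqref{eq:rate} is the one obtained
in the original proof.

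\begin{theorem}[{\cite[Theorem~3.1]{HDOS}}]\label{thm:main}
Let $A$ be positive definite with
$\lambda_{\min}(\calH_{A^{-1}})>\rho(\calS_{A^{-1}})$, that is, $\mu>\sigma$. For
every $b$ and every $m\ge0$, the SWI iterates satisfy
\begin{equation}\label{eq:rate}
  E_{k+1}\le\Big(1-\frac{\mu^2-\sigma^2}{\mu\nu}\Big)E_k\qquad(k\ge0)
\end{equation}
and converge to $x_\star$.
\end{theorem}

\begin{proof}
Write $u=r_k$ and $v=r_{k+1}$. We may assume $u\ne0$. By Lemma~\ref{lem:orth},
$v$ is orthogonal to $u=p_k+P_k\lambda_k$ and to $B(u-v)=\alpha_kp_k$. Thus
\begin{equation}\label{eq:two}
  v^Tu=0,\qquad v^TBu=v^TBv.
\end{equation}
The second relation gives
\begin{equation}\label{eq:identity}
\begin{aligned}
  u^TBu-v^TBv&=u^TBu-2\,v^TBu+v^TBv\\
             &=(u-v)^TB(u-v)+2\,u^T\calS_Bv,
\end{aligned}
\end{equation}
since $2\,u^T\calS_Bv=u^TBv-v^TBu$. The first gives
$\norm{u-v}^2=\norm{u}^2+\norm{v}^2$. Therefore, by \eqref{eq:bounds},
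\begin{align*}
  E_k-E_{k+1}
  &\ge\mu\norm{u}^2+\mu\norm{v}^2-2\sigma\norm{u}\norm{v}\\
  &=\frac{\mu^2-\sigma^2}{\mu}\norm{u}^2
    +\frac{(\mu\norm{v}-\sigma\norm{u})^2}{\mu}
  \;\ge\;\frac{\mu^2-\sigma^2}{\mu\nu}\,E_k.
\end{align*}
This is \eqref{eq:rate}. Hence $\mu\norm{r_k}^2\le E_k\to0$, and
$x_\star-x_k=Br_k\to0$.
\end{proof}

\begin{rem}
The algorithm enters the proof only through \eqref{eq:two}. These relations hold
whenever $r_{k+1}$ is orthogonal to a subspace containing both $r_k$ and
$x_{k+1}-x_k$. So, if $\mu>\sigma$, the bound \eqref{eq:rate} also holds for each
cycle of restarted FOM, of any length.
\end{rem}

\subsection{A weaker condition suffices}\label{sec:weaker}

SWI always retains the previous direction. This makes \eqref{eq:identity}
available for residuals two steps apart, and gives a stronger theorem.

\begin{theorem}\label{thm:sqrt3}
Let $A$ be positive definite with $\sigma<\sqrt3\,\mu$. For every $b$ and every
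$m\ge0$, the SWI iterates satisfy
\[
  E_{k+2}\le\Big(1-\frac{3\mu^2-\sigma^2}{4\mu\nu}\Big)E_k\qquad(k\ge0)
\]
and converge to $x_\star$.
\end{theorem}

\begin{proof}
Write $u=r_k$, $v=r_{k+1}$ and $w=r_{k+2}$. The stated factor lies in
$[\frac14,1)$, so we may assume $w\ne0$, and hence $u,v\ne0$. As $p_k$ is a column
of $P_{k+1}$, Lemma~\ref{lem:orth} shows that $w$ is orthogonal to
$B(u-w)=\alpha_kp_k+\alpha_{k+1}p_{k+1}$. The second relation in \eqref{eq:two},
and with it \eqref{eq:identity}, therefore holds for each of the pairs $(u,v)$,
$(v,w)$ and $(u,w)$. Adding the three identities and using \eqref{eq:bounds}, we
get
\begin{align*}
  2(E_k-E_{k+2})\ge{}&\mu\big(\norm{u-v}^2+\norm{v-w}^2+\norm{u-w}^2\big)\\
  &+2\big(u^T\calS_Bv+v^T\calS_Bw+u^T\calS_Bw\big).
\end{align*}
Put $y=u+v$, $z=v+w$ and $t=z-y/2$. Since $v$ is orthogonal to $u$ and $w$, the
first bracket equals
\[
  \norm{y}^2+\norm{z}^2+\norm{y-z}^2=\tfrac32\norm{y}^2+2\norm{t}^2.
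\]
By skew-symmetry, the second equals $y^T\calS_Bz=y^T\calS_Bt$. Consequently
\[
  E_k-E_{k+2}\ge\tfrac34\mu\norm{y}^2+\mu\norm{t}^2-\sigma\norm{y}\norm{t}
  \ge\frac{3\mu^2-\sigma^2}{4\mu}\norm{y}^2.
\]
The bound follows from $\norm{y}^2\ge\norm{u}^2\ge E_k/\nu$. It forces $E_k\to0$
along both even and odd $k$, so $x_k\to x_\star$.
\end{proof}

The last estimate is a form of Weitzenb\"ock's inequality \cite{W}, which says
that the squared sides of a triangle sum to at least $4\sqrt3$ times its area.
Here the triangle has vertices $0$, $y$ and $z$.

\subsection{SWI need not converge}\label{sec:example}

Shift matrices are a classical source of stagnation for Krylov methods
\cite{Brown}, and shifted unitary matrices are used in \cite{DS} to test bounds
for Orthomin. A matrix of this kind also makes SWI cycle.

Fix an integer $m\ge0$ and let $n=m+3$. Define $Z$ by $Ze_j=e_{j+1}$ for $j<n$
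and $Ze_n=-e_1$, and take
\[
  A=I-Z,\qquad b=e_1.
\]
Since $Z$ is orthogonal, $x^TAx=\frac12\norm{x-Zx}^2$. Since $Z^n=-I$, the
equation $Zx=x$ forces $x=0$. Thus $A$ is positive definite.

Any $n$ consecutive vectors of the sequence $z_k=Z^ke_1$ are orthonormal. Suppose
that $r_k=z_k$ and $p_j=z_j$ for all $j<k$, as is true for $k=0$. Then
$Ar_k=z_k-z_{k+1}$ is orthogonal to the columns of $P_k$, whose indices lie
between $k-m-1$ and $k-1$. It follows that $\lambda_k=0$, $p_k=z_k$, $\alpha_k=1$
and $r_{k+1}=z_{k+1}$. By induction, $\norm{r_k}=1$ for every $k$. So there is no
fixed finite $m$ for which positive definiteness alone ensures convergence.

For $m=0$ the example is
\[
  A=\begin{pmatrix}1&0&1\\-1&1&0\\0&-1&1\end{pmatrix},\qquad
  A^{-1}=\frac12\begin{pmatrix}1&-1&-1\\1&1&-1\\1&1&1\end{pmatrix}.
\]
Here $\calH_B=I/2$, and $\calS_B$ has eigenvalues $0$ and
$\pm\mathrm{i}\sqrt3/2$, so $\sigma=\sqrt3\,\mu$. In a statement covering all
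$m\ge0$, the constant in Theorem~\ref{thm:sqrt3} therefore cannot be increased,
and the inequality must be strict.

\section{Conclusions and future work}\label{sec:con}

For positive definite $A$ with $\sigma<\mu$, the convergence of SWI follows from
the two relations \eqref{eq:two} and the identity \eqref{eq:identity}. The same
identity extends convergence to $\sigma<\sqrt3\,\mu$, which is sharp for $m=0$. We
have not determined the best constant for any fixed $m\ge1$. Knowing how it
depends on $m$ could guide the choice of window width, a question raised in
\cite{HDOS}.

\end{document}
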